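# Posterior Sampling as an Equilibrium of Learning in Episodic General-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian learning in episodic general-sum Markov games with self-interested players, who follow a learning algorithm only if replacing it does not pay. We analyze a posterior sampling algorithm in which one game is drawn publicly in each episode and the players use a log-barrier equilibrium of that game. For every prior and any number of players we prove two guarantees. (i) The policies played in episode $K$ have expected Nash gap $\tilde O(1/\sqrt K)$ in the true game. (ii) No player gains more than $\tilde O(\sqrt K)$ over $K$ episodes by switching to any other learning algorithm. Both guarantees hold afresh after any history. The algorithm makes no threats, and individual actions need not be observed. We also prove two converses. The product of Nash regret and deviation gain is $\Omega(K)$ in the worst case for any protocol that learns, so the exponents are optimal. In a class of games where players can withhold information anonymously, any protocol with both guarantees must reproduce the action probabilities of posterior sampling while information is withheld. In particular, no prior-free algorithm has both guarantees at any sublinear rate.

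**Index Terms:** Reinforcement learning, game theory, Thompson sampling, learning equilibrium.

## I. Introduction

Markov games [2] model agents who act in a shared environment and pursue their own rewards. When the game is unknown, each agent needs a learning algorithm, and the choice of that algorithm is itself strategic. An agent who knows how the others learn can change what they learn, for example by avoiding an action whose outcome she would rather keep uncertain.

Yueh, Zhao, Nayyar and Jain [1] showed that in two-player zero-sum games, posterior sampling [3] secures the expected value of the true game up to $\tilde O(\sqrt K)$, whatever learning algorithm the opponent uses. Thus two posterior samplers form an approximate equilibrium of the game in which players choose learning algorithms. They proposed non-zero-sum games as future work.

Without a value to defend, there are two things to ask of a learning protocol. Play should approach a Nash equilibrium of the true game, and no player should want to leave the protocol. The second requirement is delicate. Equilibrium payoffs are discontinuous in the game, so a small influence on the data can change a player's reward in every later episode.

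We show that one posterior sampling rule meets both requirements at the optimal rate in $K$, in every finite episodic Markov game and for every prior (Theorems 1 and 2). Under posterior sampling, the payoff promised to a player is a *linear* function of the posterior. The posterior is a martingale however she behaves, so she gains nothing by controlling information. A logarithmic barrier makes the sampled equilibrium test its own deviations. The barrier does not depend on the data, so it preserves this linearity.

Theorem 3 shows that the rates cannot be improved, even with threats. Theorem 4 shows that matching posterior probabilities is necessary. It implies that the independent sampling of [1], and every prior-free algorithm, fails one of the two requirements by a linear amount.

*Related Literature:* We use the posterior sampling identity of [4], [5]. In zero-sum games, posterior sampling can lose linearly to an opponent who knows the game [6]. With a shared sample it learns matrix games that have a unique equilibrium [7], and modified posteriors learn zero-sum Markov games [8]. Worst-case last-iterate rates of order $K^{-1/2}$ are known for zero-sum matrix games [9]. Centralized algorithms learn Nash equilibria of general-sum games [10], [11], assuming that all players obey. Standard no-regret learners can be manipulated [12].

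The closest work is on *learning equilibrium*. Brafman and Tennenholtz [13] construct prior-free equilibria of learning algorithms, with polynomial convergence time, when actions and payoffs are perfectly monitored. Their players explore the whole game and punish a deviator. They also show that existence can fail when payoffs are private. Ashlagi, Monderer and Tennenholtz [14] require the equilibrium to survive a period of faulty play, and achieve this for first-price auctions. Asymptotic existence results and folk theorems under symmetric uncertainty appear in [15], [16]. Incentivized exploration [17], [18] concerns myopic agents. To our knowledge, no earlier algorithm for general-sum Markov games has $\tilde O(\sqrt K)$ bounds on both Nash regret and deviation gain.

Several ingredients are borrowed. Logarithmically perturbed games go back to Harsanyi [19]. The use of a barrier to turn prediction error into regret comes from [20], and for occupancy measures from [21]. Lemma 3 is a version of Hellinger subadditivity [22]. That linear payoffs make control of information worthless is basic to Bayesian persuasion [23]. Bounding uncertainty at the true optimum is related to the bandit analysis in [24].

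*Notation:* For distributions on a finite set, $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $\mathrm{Hel}(p,q)=1-\sum\sqrt{pq}=\frac12\sum(\sqrt p-\sqrt q)^2$. We use the standard facts that $\sqrt{\mathrm{Hel}}$ is a metric and that $\mathrm{TV}^2\le2\,\mathrm{Hel}\le\mathrm{KL}$. The symbol $\tilde O$ hides logarithmic factors.

## II. System Model

There are $n$ players, $S$ states, at most $A$ actions per player, a horizon $H$ and a known initial distribution. Actions affect the unknown part of the game through an *index* in a set $\mathcal Z$ of size $Z$. Step $h$ of an episode proceeds as follows.

1. The players observe $s_h$ and simultaneously choose $a_h=(a_{1,h},\dots,a_{n,h})$.
2. The index $z_h=\phi(h,s_h,a_h)$ is announced.
3. An outcome $y_h\sim R(z_h)$ in $[0,1]^d$ and a state $s_{h+1}\sim\theta(\cdot|z_h)$ are drawn independently and announced.
4. Player $i$ receives coordinate $j(i,s_h,a_{i,h})$ of $y_h$ as her reward.

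The maps $\phi$ and $j$ are known, and $M=(\theta,R)$ is unknown. We write $\overline R(z)$ for the mean of $R(z)$.

With $z=(s,a)$ and $d=n$, this is an arbitrary general-sum Markov game with public actions and rewards. It includes the model of [1], after rescaling rewards and giving the last step its own indices with a dummy transition. The index may also hide who did what. If it records the state and how many players chose each action, as in a congestion game, then $Z\le S(n+1)^A$.

### A. Dynamic game preliminaries

A policy $\pi_i$ maps $(h,s)$ to a distribution on player $i$'s actions. In a profile $\pi$ the players randomize independently. Let $J_i^M(\pi)\in[0,H]$ be player $i$'s expected reward in one episode. The Nash gap is
$$\mathrm{Gap}^M(\pi)=\max_i\max_\mu\big[J_i^M(\mu,\pi_{-i})-J_i^M(\pi)\big].$$
Against $\pi_{-i}$, player $i$ faces an MDP, so history-dependent replies do no better than policies $\mu$.

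Let $x_i^\pi(h,s,a)$ be the probability, under $M$ and $\pi$, that $s_h=s$ and $a_{i,h}=a$. For $\lambda>0$, call a fully mixed profile $\pi$ a *$\lambda$-barrier equilibrium* of $M$ if, for all $i$ and $\mu$,
$$J_i^M(\mu,\pi_{-i})+\lambda\sum_{h,s,a}\frac{x_i^{\mu,\pi_{-i}}(h,s,a)}{x_i^\pi(h,s,a)}\le J_i^M(\pi)+\lambda HSA.\tag{1}$$
Such sums run over triples with $x_i^\pi>0$. Since $\pi$ is fully mixed, no policy reaches the other triples. Inequality (1) implies $\mathrm{Gap}^M(\pi)\le\lambda HSA$. It also says that $\pi$ visits whatever a nearly optimal reply would visit.

**Lemma 1.** *For each $\lambda>0$ there is a measurable map $e_\lambda$ such that $e_\lambda(M)$ is a $\lambda$-barrier equilibrium of $M$ for every $M$.*

*Proof.* See Appendix A. ∎

### B. Bayesian framework

The true game $M^*$ has an arbitrary common prior $f_1$. We assume that models form a standard Borel space and that outcome laws have densities $R(y|z)$ with respect to a fixed measure. After episode $k$ the posterior is updated by
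$$f_{k+1}(dM)\propto f_k(dM)\prod_{h=1}^H\theta(s_{h+1}|z_h)R(y_h|z_h).\tag{2}$$
A public random draw, whose law depends on the public history, may precede each episode. Let $\mathcal F_k$ be the public history before the draw of episode $k$.

### C. Learning algorithms and regret definition

A *learning algorithm* chooses a player's actions from the public history, her own past actions and private randomness. A *protocol* specifies the public draws and gives each player a learning algorithm that selects one policy per episode. If $\pi_k$ is the profile played in episode $k$, the Nash regret is
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\mathrm{Gap}^{M^*}(\pi_k).$$
Its terms are nonnegative, so there is no cancellation across episodes or games.

Let $\mathrm{Gain}(K)$ be the supremum, over players and learning algorithms, of the increase in a player's expected total reward over $K$ episodes when she alone switches to that algorithm. She may know the protocol, see each public draw and adapt within episodes.

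## III. Posterior Sampling Algorithm

> **Algorithm 1** (parameter $\lambda>0$). For each episode $k=1,2,\dots$:
>
> 1. Draw one public sample $M_k\sim f_k$.
> 2. Each player uses her component of $\pi_k=e_\lambda(M_k)$.
> 3. Update the posterior by (2).

The rule depends on the past only through the posterior. It never checks whether anyone deviated. Write $\iota=\log(2dZHK)$.

**Theorem 1.** *If all players use Algorithm 1, then for every prior, $\lambda>0$ and $K\ge1$,*
$$\max\Big\{\mathbb E\,\mathrm{Gap}^{M^*}(\pi_K),\ \frac{\mathrm{Regret}(K)}K\Big\}\le2\lambda HSA+\frac{370H^3SZ\iota^2}{\lambda K}.$$

**Theorem 2.** *Let $v_i=\mathbb E\,J_i^{M^*}(e_\lambda(M^*))$, and suppose that all players other than $i$ use Algorithm 1. If player $i$ also uses it, her expected total reward over $K$ episodes is at least*
$$Kv_i-33H\iota\sqrt{SZK}.$$
*With any learning algorithm, it is at most*
$$Kv_i+\lambda HSAK+33H\iota\sqrt{SZK}.$$

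Taking $\lambda=H\iota\sqrt{Z/(AK)}$ gives
$$\mathbb E\,\mathrm{Gap}^{M^*}(\pi_K)\le372H^2S\iota\sqrt{AZ/K},$$
$$\mathrm{Regret}(K)\le372H^2S\iota\sqrt{AZK},\qquad\mathrm{Gain}(K)\le67H^2S\iota\sqrt{AZK}.$$

**Remark 1** (Every history). Suppose that all players behave arbitrarily before episode $t$. Conditional on $\mathcal F_t$, the continuation is the same problem with prior $f_t$. The bounds do not depend on the prior, so both theorems hold conditionally, with episodes counted from $t$. Algorithm 1 is therefore an approximate Markov perfect equilibrium whose state is the posterior.

**Remark 2** (The barrier is needed). Consider a $2\times2$ constant-sum game. Column 1 pays the row player $1/2$. Column 2 pays $(2/3,0)$ or $(0,2/3)$ in the two rows, with equal prior probability. Every exact equilibrium uses column 1 only, and puts weight at least $3/4$ on the row containing $2/3$. Playing exact equilibria of sampled games therefore never changes the posterior. Half the time the sample is wrong and the column player could gain at least $1/3$. The expected Nash gap stays at least $1/6$, although the regret defined in [1] is zero.

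**Remark 3** (Variants). Appendix C gives a version that achieves the same rates for all $K$ simultaneously. It also gives a version without public randomization that keeps the bounds on Regret and Gain up to an additive $O(H\sqrt{nK})$.

## IV. Analysis

**Lemma 2** (Posterior sampling). *Whatever learning algorithms the players use, $M^*$ has conditional law $f_k$ given $\mathcal F_k$. Hence $\mathbb E\,g(M_k,\mathcal F_k)=\mathbb E\,g(M^*,\mathcal F_k)$ for bounded measurable $g$.*

*Proof.* Consider the likelihood of the complete history, including private actions and public draws. The only factors that depend on the game are those in (2), and they involve only public variables. ∎

Given $\beta:\mathcal Z\to[0,1]$, call $M$ and $M'$ *$\beta$-close* if, for every $z$,
$$\mathrm{Hel}(\theta(\cdot|z),\theta'(\cdot|z))\le\beta(z)^2,\qquad\|\overline R(z)-\overline R'(z)\|_\infty\le\beta(z).$$
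We measure the uncertainty met in an episode by
$$X=\min\Big\{\frac14,\sum_{h=1}^H\beta(z_h)^2\Big\},\qquad U(M,\pi)=\mathbb E^{M,\pi}X.$$

**Lemma 3.** *Let $M$ and $M'$ be $\beta$-close. Let $\pi$ be any rule that draws joint actions from the states and joint actions seen so far in the episode. Then*
$$U(M',\pi)\le5U(M,\pi),\qquad|J_i^M(\pi)-J_i^{M'}(\pi)|\le7H\sqrt{U(M,\pi)}.$$

*Proof.* See Appendix B. ∎

For a barrier equilibrium, uncertainty on its own path controls all deviations.

**Lemma 4.** *If $\pi$ is a $\lambda$-barrier equilibrium of $M$ and $M'$ is $\beta$-close to $M$, then*
$$\mathrm{Gap}^{M'}(\pi)\le2\lambda HSA+\frac{4H^3}{\lambda}U(M,\pi).$$

*Proof.* Fix $i$ and $\mu$, and put $\pi'=(\mu,\pi_{-i})$. Let $V'_h$ be player $i$'s value function under $\pi'$ in $M'$, and let $r,r'$ be her mean rewards in the two games. Telescoping the Bellman equation gives
$$J_i^{M'}(\pi')-J_i^M(\pi')=\mathbb E^{M,\pi'}\sum_h\big[r'-r+(\theta'-\theta)V'_{h+1}\big](h,s_h,a_h).$$
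Since $V'_{h+1}\in[0,H-1]$, term $h$ is at most $\sqrt2H\beta(z_h)$ in absolute value.

In $M$, the law of $(s_h,a_h)$ under $\pi'$ has density $\omega_h=(x_i^{\pi'}/x_i^\pi)(h,s_h,a_{i,h})$ with respect to its law under $\pi$. Therefore
$$\begin{aligned}|J_i^{M'}(\pi')-J_i^M(\pi')|&\le\mathbb E^{M,\pi}\sum_h\sqrt2H\omega_h\beta(z_h)\\&\le\mathbb E^{M,\pi}\sum_h\Big[\lambda\omega_h^2+\frac{H^2\beta(z_h)^2}{2\lambda}\Big]\\&\le\lambda\sum_{h,s,a}\frac{x_i^{\pi'}}{x_i^\pi}+\frac{2H^3}\lambda U(M,\pi).\end{aligned}\tag{3}$$
The last step uses $(x_i^{\pi'})^2\le x_i^{\pi'}$ and $\sum_h\beta(z_h)^2\le4HX$. By (1) and (3),
$$J_i^{M'}(\pi')\le J_i^M(\pi)+\lambda HSA+2H^3U(M,\pi)/\lambda.$$
Taking $\mu=\pi_i$ in (3) gives
$$J_i^{M'}(\pi)\ge J_i^M(\pi)-\lambda HSA-2H^3U(M,\pi)/\lambda.$$
Subtracting proves the claim. ∎

Now fix $K$. Let $N_k(z)$ count the occurrences of $z$ before episode $k$. Let $\hat\theta_k(\cdot|z)$ and $\hat R_k(z)$ be the empirical transition law and mean outcome. Define $\mathcal M_k$ as the set of games such that, whenever $N_k(z)\ge1$,
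$$\mathrm{KL}\big(\hat\theta_k(\cdot|z)\,\|\,\theta(\cdot|z)\big)\le\frac{3S\iota}{N_k(z)},\qquad\|\hat R_k(z)-\overline R(z)\|_\infty^2\le\frac{3S\iota}{2N_k(z)}.$$
Put $\beta_k(z)^2=\min\{1,6S\iota/N_k(z)\}$, with $\beta_k(z)=1$ if $N_k(z)=0$. By the triangle inequality, any two games in $\mathcal M_k$ are $\beta_k$-close.

Let $U_k$ denote $U$ with $\beta=\beta_k$, and let $X_k$ be the corresponding realized value of $X$ in episode $k$. Let $\mathcal E_k=\{M^*,M_k\in\mathcal M_k\}$ and $\Lambda=18SZ\iota^2$.

**Lemma 5.** *Whatever learning algorithms are used, $\mathbb P(M^*\notin\mathcal M_k)\le1/K$ and $\mathbb P(\mathcal E_k^c)\le2/K$ for $k\le K$. Moreover, $\sum_{k\le K}X_k\le\Lambda$ on every sample path.*

*Proof.* Given $M^*$, successive draws at each $z$ can be taken from an i.i.d. sequence. The empirical law of $N$ i.i.d. draws on $S$ points has divergence above $t/N$ from the true law with probability at most $(N+1)^Se^{-t}$ [25, Thm. 11.2.1]. Combine this with Hoeffding's inequality and a union bound over $z$ and $N\le KH$. This gives
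$$\mathbb P(M^*\notin\mathcal M_k)\le ZKH\big((KH+1)^S+2d\big)e^{-3S\iota}\le1/K.$$
Lemma 2 gives the same bound for $M_k$.

Let $t_k(z)=(N_{k+1}(z)-N_k(z))/(N_k(z)+1)$. Since $\beta_k(z)^2\le12S\iota/(N_k(z)+1)$,
$$X_k\le12S\iota\sum_z\min\{1,t_k(z)\}\le18S\iota\sum_z\log(1+t_k(z)).$$
For each $z$ the logarithms telescope over $k$ to at most $\log(1+KH)\le\iota$. ∎

### A. Proof of Theorem 1

We may assume $\lambda\le1$, since otherwise the bound exceeds $H$. Consider the uncertainty along the equilibrium of the *true* game,
$$b_k=\mathbb E\,U_k(M^*,e_\lambda(M^*)).$$
The pair $(M^*,e_\lambda(M^*))$ does not change with $k$, and $\beta_k$ is nonincreasing. Hence $b_1\ge\dots\ge b_K$. By Lemmas 2, 3 and 5,
$$b_k=\mathbb E\,U_k(M_k,\pi_k)\le5\,\mathbb E\,U_k(M^*,\pi_k)+\tfrac14\mathbb P(\mathcal E_k^c)\le5\,\mathbb EX_k+\frac1{2K}.$$
Consequently
$$Kb_K\le\sum_{k\le K}b_k\le5\Lambda+\tfrac12.\tag{4}$$
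Applying Lemma 4 on $\mathcal E_k$, with $M=M_k$ and $M'=M^*$, gives
$$\mathbb E\,\mathrm{Gap}^{M^*}(\pi_k)\le2\lambda HSA+\frac{4H^3b_k}\lambda+\frac{2H}K.\tag{5}$$
By (4), both the last term of this sequence and its average over $k\le K$ are at most $2\lambda HSA+H^3(20\Lambda+4)/(\lambda K)$. Finally, $20\Lambda+4\le370SZ\iota^2$ because $\iota\ge\log2$. ∎

### B. Arbitrary deviation/Proof of Theorem 2

Let $u_i(M)=J_i^M(e_\lambda(M))$. Whatever player $i$ does, Lemma 2 gives
$$\mathbb E\,u_i(M_k)=\mathbb E\,u_i(M^*)=v_i.\tag{6}$$

Condition on $M^*$, $M_k$ and everything before episode $k$. The outcomes within the episode are independent of the transitions given the indices, so we may regard them as part of player $i$'s randomization. Her behavior then reduces to a rule $\mu_k$ based on states and past joint actions. This rule may depend on $M^*$, which is harmless because Lemma 3 holds for every rule.

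Put $\pi'_k=(\mu_k,\pi_{k,-i})$. On $\mathcal E_k$, Lemma 3 and (1) give
$$\begin{aligned}J_i^{M^*}(\pi'_k)&\le J_i^{M_k}(\pi'_k)+7H\sqrt{U_k(M^*,\pi'_k)}\\&\le u_i(M_k)+\lambda HSA+7H\sqrt{U_k(M^*,\pi'_k)}.\end{aligned}$$
The profile $\pi'_k$ is the one actually played, so $\mathbb E\,U_k(M^*,\pi'_k)=\mathbb EX_k$. Sum over $k$ and use (6), Lemma 5 and the Cauchy–Schwarz inequality. Her expected total reward is at most
$$Kv_i+\lambda HSAK+7H\sqrt{K\Lambda}+2H.$$

If she follows Algorithm 1, then on $\mathcal E_k$ Lemma 3 gives $J_i^{M^*}(\pi_k)\ge u_i(M_k)-7H\sqrt{U_k(M^*,\pi_k)}$. The same summation yields the lower bound $Kv_i-7H\sqrt{K\Lambda}-2H$. In both bounds, $7H\sqrt{K\Lambda}+2H\le33H\iota\sqrt{SZK}$. ∎

**Remark 4.** This proof uses only $\mathrm{Gap}^M(e_\lambda(M))\le\lambda HSA$. Theorem 2 therefore holds with $\lambda=0$ for any measurable selection of exact equilibria, including one that maximizes welfare. In the zero-sum case this recovers Theorem 2 of [1] up to logarithms.

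## V. Lower Bounds

Both results below use one-step games. They apply to all protocols, including those that remember deviations and make threats.

### A. The rates are optimal

Worst-case Nash regret is $\Omega(\sqrt K)$ already for one player [26]. The next theorem bounds the gain.

**Theorem 3.** *For each $0<\delta\le1/34$ there is a prior on $2\times2$ constant-sum games with public actions such that, for every protocol and every $K$,*
$$\mathrm{Regret}(K)\ge\frac{\delta K}{128}\qquad\text{or}\qquad\mathrm{Gain}(K)\ge\frac1{11000\,\delta}.$$

Suppose that a protocol, which may depend on the prior, always has $\mathrm{Regret}(K)\le r$, where $0<r\le K/5000$. Taking $\delta=129r/K$ shows that $\mathrm{Gain}(K)=\Omega(K/r)$ for some prior. Taking $\delta$ constant shows that every exact equilibrium among learning algorithms can have linear Nash regret.

*Proof.* Player 1 chooses a row in $\{1,2\}$, and player 2 chooses *safe* or *risky*. Player 2 receives $y$ and player 1 receives $1-y$. The game has a uniform hidden row $w\in\{1,2\}$. Independently, it is *good* with probability $1/4$ and *bad* otherwise.

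Safe gives $y=1/2$. Let $\eta=576\delta^2\le1/2$. Under risky, with probability $\eta$ the reward is uniform on $\{1/2\pm w/8\}$, which *reveals* $w$. Otherwise it is Bernoulli, with mean

- $1/2-\delta$ if the game is bad;
- $1/2$ if the game is good and the row is $w$;
- $1/2+\delta$ if the game is good and the row is not $w$.

Put $\delta'=(1-\eta)\delta\ge\delta/2$. Stop the process at the first revelation or after $K$ episodes, and erase the value of the revealing reward. Let $P_0$ be its law in a bad game, which does not depend on $w$. Let $P_w$ be its law in the good game with hidden row $w$.

Let $N$ count the risky plays in the stopped process. Under each law, $\eta\,\mathbb EN$ equals the probability of revelation. Each risky play contributes at most $4\delta^2/(1/4-\delta^2)\le18\delta^2$ to the divergence. Hence $\mathrm{KL}(P_0\|P_w)\le18\delta^2/\eta$, and Pinsker's inequality gives $\mathrm{TV}(P_0,P_w)\le1/8$. Let $p$ be the probability of revelation under $P_0$.

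*Case $p\le1/2$.* In a good game, the two players' best-response gains in episode $k$ sum to at least $\delta'(1-\pi_{k,1}(w))$. Define
$$F_w=\mathbf 1\{\text{no revelation}\}\,\frac1K\sum_k(1-\pi_{k,1}(w))\in[0,1].$$
Since $F_1+F_2=\mathbf 1\{\text{no revelation}\}$,
$$\tfrac12(\mathbb E_{P_1}F_1+\mathbb E_{P_2}F_2)\ge\tfrac{1-p}2-\tfrac18\ge\tfrac18.$$
Thus $\mathrm{Regret}(K)\ge\frac14\cdot\frac{\delta'}2\cdot\frac K8\ge\delta K/128$.

*Case $p>1/2$.* Let player 1 follow the protocol until revelation and play row $w$ afterwards. Player 2's expected total reward minus $K/2$ is then at most
$$\frac{\delta'}\eta\Big[\frac14\Big(p+\frac18\Big)-\frac34p\Big]\le-\frac{7\delta'}{32\eta}.$$
So this deviation earns player 1 at least $K/2+7\delta'/(32\eta)$. Player 2 can earn $K/2$ by always playing safe. Their rewards under the protocol sum to $K$. Hence $2\,\mathrm{Gain}(K)\ge7\delta'/(32\eta)$, which gives the claim. ∎

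### B. Posterior sampling is necessary

Take any prior on one-step *base games* with $n_0$ players and $m$ joint actions. Assume that each game $M$ has a profile $a^*(M)$ of actions that are strictly dominant by a margin $\Delta>0$. For $n_0=1$ this is any Bayesian bandit with gap at least $\Delta$. Posterior sampling with a shared sample plays $a$ with probability
$$P^{\mathrm{PS}}(a)=\mathbb P(a^*(M^*)=a).$$

For each joint action $a$, add a *gatekeeper* who chooses *open* or *block*. For a fixed $c\in(0,1/2]$, her reward is
$$(1-c)\,\mathbf 1\{\text{the base players play }a\}+c\,\mathbf 1\{\text{she opens}\}.$$
If nobody blocks, base rewards are drawn from $M^*$. Otherwise they are zero. The index records the base action and whether anyone blocked. This fits Section II, with two deterministic outcome coordinates per gatekeeper. Blocking is strictly dominated within an episode, and a blocked episode leaves the posterior unchanged.

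For a given protocol, let $\bar P$ be the law of the base action, averaged over $K$ episodes, when some gatekeeper always blocks. It depends neither on $M^*$ nor on which gatekeeper blocks. If the protocol depends only on the posterior, $\bar P$ is simply the action law that it uses at the prior.

**Theorem 4.** *In this game, every protocol satisfies*
$$\mathrm{TV}(\bar P,P^{\mathrm{PS}})\le2m\Big(c+\frac{\mathrm{Gain}(K)}K\Big)+\Big(\frac mc+\frac{n_0}\Delta\Big)\frac{\mathrm{Regret}(K)}K.$$

*Proof.* Let $Q$ be the time-averaged law of the base action when everyone follows the protocol. Consider a profile with Nash gap $g$. Each gatekeeper blocks with probability at most $g/c$. For each base player, the probability that nobody blocks and she misses her dominant action is at most $g/\Delta$. So the base action differs from $a^*(M^*)$ with probability at most $(m/c+n_0/\Delta)g$. Averaging gives
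$$\mathrm{TV}(Q,P^{\mathrm{PS}})\le(m/c+n_0/\Delta)\,\mathrm{Regret}(K)/K.$$

Gatekeeper $a$ earns at most $K(c+(1-c)Q(a))$ by following the protocol. She earns $K(1-c)\bar P(a)$ by always blocking. Hence $\bar P(a)-Q(a)\le2(c+\mathrm{Gain}(K)/K)$ for every $a$. Summing positive parts bounds $\mathrm{TV}(\bar P,Q)$, and the triangle inequality finishes the proof. ∎

The theorem has three consequences.

*Probability matching is forced.* Take $c=K^{-1/4}$. Any protocol with $\tilde O(\sqrt K)$ bounds on Regret and Gain, uniformly over priors, has $\mathrm{TV}(\bar P,P^{\mathrm{PS}})=\tilde O(K^{-1/4})$.

*No prior-free protocol works.* Take one base player with two arms whose rewards are $(1,0)$ or $(0,1)$, and let $c=1/16$. A prior-free protocol has the same $\bar P$ in both games. For one of the two point-mass priors, $\mathrm{TV}(\bar P,P^{\mathrm{PS}})\ge1/2$. In that three-player game,
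$$4\,\mathrm{Gain}(K)+33\,\mathrm{Regret}(K)\ge K/4.$$
This covers all prior-free optimistic algorithms, with or without added punishments.

*Independent sampling does not work.* Take two base players with two actions each. Let their dominant profile be $(1,1)$ or $(2,2)$ with equal probability, with $\Delta=1$ and $c=1/32$. Independent samples make $\bar P$ uniform on four profiles, so $\mathrm{TV}(\bar P,P^{\mathrm{PS}})=1/2$. Hence $8\,\mathrm{Gain}(K)+130\,\mathrm{Regret}(K)\ge K/4$.

## VI. Conclusions

In general-sum Markov games, posterior sampling with a shared sample and a logarithmic barrier learns a Nash equilibrium and is itself an approximate equilibrium among learning algorithms. Both properties hold after every history, with optimal exponents in $K$, and no prior-free algorithm has both in all games.

The guarantees are Bayesian and require that information about the game be public. We do not claim that the dependence on $H$, $S$, $A$ and $Z$ is optimal. The algorithm must also solve a general-sum equilibrium problem in each episode, and we make no claim of computational efficiency.

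## Appendix A: Proof of Lemma 1

Fix $M$. All fully mixed profiles reach the same set $\mathcal X$ of pairs $(h,s)$. Fix all policies to be uniform outside $\mathcal X$. Let $\kappa=1/(HSA+H/\lambda)$, and let $\Pi$ be the nonempty compact convex set of profiles whose action probabilities are all at least $\kappa$.

For $\pi\in\Pi$, the occupancy measures $x=x_i^{\mu,\pi_{-i}}$ form a polytope, and $J_i^M$ is linear on it. The function
$$J_i^M(x)+\lambda\sum_{(h,s)\in\mathcal X}\sum_a\log x(h,s,a)$$
is strictly concave and is finite at the uniform policy. It therefore has a unique maximizer $x^\circ$, which is positive and determines a policy $\mu^\circ$. The derivative from $x^\circ$ toward any feasible $x$ is nonpositive, so
$$J_i^M(x)+\lambda\sum\frac{x}{x^\circ}\le J_i^M(x^\circ)+\lambda HSA.\tag{7}$$

Each ratio in (7) is thus at most $1/\kappa$. Apply this to the policy that agrees with $\mu^\circ$ except that it plays $a$ at $(h,s)$. The ratio at $(h,s,a)$ is $1/\mu^\circ(a|h,s)$, so $\mu^\circ(a|h,s)\ge\kappa$.

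These responses therefore map $\Pi$ into itself. On $\Pi$ the objective is jointly continuous in $(\mu,\pi_{-i})$, and its maximizer is unique, so the map is continuous. Brouwer's theorem gives a fixed point, at which (7) is (1).

The set of triples $(\theta,\overline R,\pi)$ with $\pi$ fully mixed and satisfying (1) is semialgebraic, by the Tarski–Seidenberg theorem. A semialgebraic set with nonempty fibers has a semialgebraic, hence Borel, selection [27, Ch. 6]. ∎

## Appendix B: Proof of Lemma 3

Write $U=U(M,\pi)$ and $U'=U(M',\pi)$. Let $\tau$ be the first $h$ with $\sum_{l\le h}\beta(z_l)^2>1/4$, or $H$ if there is none. Let $P$ and $Q$ be the laws of $(s_1,a_1,\dots,s_\tau,a_\tau)$ under $M$ and $M'$. The variable $X$ is a function of this stopped trajectory, and $\sum_{h<\tau}\beta(z_h)^2\le X$.

The two processes share the initial law and the action rule. Telescoping the affinity $\sum\sqrt{PQ}$ over steps gives
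$$\mathrm{Hel}(P,Q)=\sum_h\sum_{u}\sqrt{P(u)Q(u)}\;\mathrm{Hel}(\theta(\cdot|z_h),\theta'(\cdot|z_h))\le\frac{U+U'}2.$$
Here $u$ ranges over prefixes $(s_1,\dots,a_h)$ with $\tau>h$, and we used $\sqrt{PQ}\le(P+Q)/2$.

Also $Q\le2P+2(\sqrt P-\sqrt Q)^2$ and $X\le1/4$, so $U'\le2U+\mathrm{Hel}(P,Q)$. Together these give $\mathrm{Hel}(P,Q)\le3U$ and $U'\le5U$.

Under $M$, the threshold is crossed with probability at most $4U$, and $4U\le2\sqrt U$. Couple the stopped trajectories optimally. The laws of the full state–action trajectories are then within total variation $\sqrt{6U}+2\sqrt U\le5\sqrt U$. Changing the transitions thus changes $J_i$ by at most $5H\sqrt U$. Changing the mean rewards, under the trajectory law of $M$, contributes at most
$$\mathbb E^{M,\pi}\sum_h\beta(z_h)\le2H\,\mathbb E^{M,\pi}\sqrt X\le2H\sqrt U.\qquad∎$$

## Appendix C: The Variants in Remark 3

*Unknown $K$.* Let $\lambda_l=H\sqrt{Z/(A2^l)}$. For $2^j\le k<2^{j+1}$, publicly choose level $j+1$ with probability $p_k=2^{-j(2-k/2^j)}$, and level $j$ otherwise. Use the corresponding $\lambda_l$ in episode $k$.

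The level is independent of the data, so (6) holds level by level. The proof of Theorem 2 then gives $\mathrm{Gain}(K)=\tilde O(H^2S\sqrt{AZK})$ for every $K$.

Let $w_k(l)$ be the probability of level $l$ in episode $k$, and define $b_k(l)$ using $e_{\lambda_l}$. The proof of (4) gives $\sum_{k\le K}w_k(l)b_k(l)\le5\Lambda+\frac12$. By monotonicity,
$$w_K(l)b_K(l)\le\Big(5\Lambda+\frac12\Big)\frac{w_K(l)}{\sum_{k\le K}w_k(l)}.$$
Let $2^j\le K<2^{j+1}$ with $j\ge2$. Within this block, $p_k$ doubles every $2^j/j$ episodes. There are three cases.

- For $l=j$, the last fraction is $O(j/2^j)$, because the previous block contributes $\Omega(2^j/j)$ to its denominator.
- For $l=j+1$ and $K-2^j\ge2^j/j$, the fraction is again $O(j/2^j)$, because at least $2^j/j$ episodes $k\le K$ have $p_k\ge p_K/2$.
- For $l=j+1$ and $K-2^j<2^j/j$, we have $p_K\le4/K$, so this level contributes at most $4H/K$ to the expected gap.

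Applying (5) level by level yields $\mathbb E\,\mathrm{Gap}^{M^*}(\pi_K)=\tilde O(H^2S\sqrt{AZ/K})$ for every $K$. Summing gives the regret bound.

*No public randomization.* Fix $K$ and $\lambda$. Define
$$\xi_k(M)=\big(u_1(M),\dots,u_n(M),H\mathbf 1\{M\notin\mathcal M_k\}\big),\qquad\bar\xi_k=\int\xi_k\,df_k,$$
and let $L_k=\sum_{t\le k}(\xi_t(M_t)-\bar\xi_t)$. In place of sampling, the players use a common deterministic rule to pick $M_k$ with $\langle L_{k-1},\xi_k(M_k)-\bar\xi_k\rangle\le0$, as in Blackwell approachability [28]. Such a game exists because the inner product has mean zero under $f_k$. Expanding squares gives $\|L_K\|_2\le H\sqrt{(n+1)K}$.

The posterior statement in Lemma 2 still holds. Hence
$$\Big|\mathbb E\sum_ku_i(M_k)-Kv_i\Big|\le H\sqrt{(n+1)K},\qquad\sum_k\mathbb P(\mathcal E_k^c)\le2+\sqrt{(n+1)K}.$$
These are the only properties of the samples used to prove Theorem 2. On $\mathcal E_k$, Lemmas 3 and 4 give
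$$\mathrm{Gap}^{M^*}(\pi_k)\le2\lambda HSA+20H^3U_k(M^*,\pi_k)/\lambda,$$
which is summed by Lemma 5. The bounds on Gain and Regret therefore increase by at most $O(H\sqrt{nK})$. ∎
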